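\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}

\title{\bf A short proof of the exact tail asymptotics for fluid models driven by an $M/M/c$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable fluid buffer that fills at a constant rate while all servers of an $M/M/c$ queue are busy, and drains at state-dependent rates otherwise. Li, Liu and Zhao found three types of exact tail asymptotics for its stationary distribution, under an assumption that they conjectured to be redundant. We give a short proof that does not need this assumption, and we correct some prefactors in their statement. Starting from the stationary equations, the proof uses a three-term recurrence, the concavity of one function and Cauchy's integral formula.

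\medskip
\noindent{\bf Keywords} fluid queue; $M/M/c$ queue; exact tail asymptotics; three-term recurrence
\end{abstract}

\section{Introduction}

In a Markov-modulated fluid model, the content $X(t)$ of a buffer changes at rate $r_{Z(t)}$, where $Z(t)$ is a background Markov chain, and it is held at zero when it would otherwise become negative. With finitely many background states the stationary density is matrix-exponential. With infinitely many, its transform can have branch points, and fractional powers can appear in the tail. This paper treats the case in which $Z(t)$ is the number of customers in an $M/M/c$ queue.

For $c=1$, Virtamo and Norros \cite{VN} obtained an integral formula for the stationary distribution by spectral decomposition, and Adan and Resing \cite{AR} recovered it by looking at embedded time points. Parthasarathy, Vijayashree and Lenin \cite{PVL} used Laplace transforms and a continued fraction. Van Doorn and Scheinhardt \cite{DS} (see also \cite{S}) studied more general birth-death backgrounds by means of orthogonal polynomials and their orthogonalizing measures. To extract a tail from such a representation, one must still identify the measure near the bottom of its positive support and show that the leading coefficient is not zero.

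For general $c$, Li, Liu and Zhao \cite[Theorems 5.1 and 5.2]{LLZ} applied the kernel method, which is surveyed in \cite{Z}. They found three types of tails, caused by a pole, by a pole that meets a branch point, and by a branch point alone. The same trichotomy is familiar from priority queues \cite{AW}. Their argument goes through a bivariate generating function, a drift condition for the extended generator, a Tauberian-like theorem and an induction on the background state. It also relies on their Assumption 4.1, which says in particular that a certain denominator has at most one zero in a given interval and that the numerator does not vanish there. They examined this assumption for $c=1,2$ and conjectured that it always holds. (All references to \cite{LLZ} are to the arXiv version of July 2018.)

We assume that $r_0,\dots,r_{c-1}$ are negative, that $r_i=r>0$ for $i\ge c$, and that both the queue and the buffer are stable. The model of \cite{LLZ} has $r_i=i-c$ for $i<c$. The contributions are as follows.

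\begin{enumerate}
\item A shorter proof. We show that the joint and marginal densities and tails are asymptotic to positive multiples of $e^{-\alpha^*x}$, $x^{-1/2}e^{-\alpha^*x}$ or $x^{-3/2}e^{-\alpha^*x}$, without any of the four steps just listed. The transforms satisfy a three-term recurrence whose right-hand side is entire. Their residues and their jumps across the branch cut therefore solve the homogeneous recurrence, whose solution is unique up to a factor. One contour integral then gives all the densities.

\item Removal of the assumption. Up to a positive factor, the denominator is strictly concave between $0$ and the first branch point, and the numerator is a sum of nonnegative terms. This proves the conjecture of \cite{LLZ}, shows that the pole is always simple, and reduces the choice among the three types to the sign of one explicit number.
\end{enumerate}

Some prefactors printed in \cite{LLZ}, including the dependence on the background state, are incorrect. What we prove is the corrected statement; Appendix~\ref{app} lists the differences and gives counterexamples to the printed one. The classification into three cases, the use of the small root of the kernel, and an equivalent form of recursion \eqref{eq:R} come from \cite{LLZ}. Polynomials such as our $h_i$, and representations of the kind in Theorem~\ref{thm:rep}, go back to Karlin and McGregor \cite{KM} and, for fluid queues, to \cite{VN,DS}. The two summations by parts below are classical in discrete Sturm--Liouville theory \cite{A}.

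Section~\ref{sec:2} sets up the recurrence, Section~\ref{sec:3} locates the zeros of the denominator, and Section~\ref{sec:4} inverts the transforms. The main theorems follow in Section~\ref{sec:5}. Section~\ref{sec:6} illustrates them for $c=1$ and $c=2$, and Section~\ref{sec:7} concludes.

\section{The model and its fundamental equation}\label{sec:2}

Let $c\ge1$ and $0<\lambda<c\mu$. The background process has birth rate $\lambda$ and death rate $\mu_i=\min(i,c)\mu$ in state $i\ge0$. Its stationary distribution $(\xi_i)$ satisfies $\lambda\xi_i=\mu_{i+1}\xi_{i+1}$. Our only further hypotheses, in force throughout, are
\begin{equation}\label{eq:hyp}
r_i<0\quad(i<c),\qquad r_i=r>0\quad(i\ge c),\qquad \sum_{i\ge0}\xi_ir_i<0 .
\end{equation}
Let $(X,Z)$ have the stationary distribution of the fluid model, and write
\[
\Pi_i(x)=\mathsf P\{Z=i,\ X\le x\},\qquad p_i=\Pi_i(0),\qquad \pi_i(x)=\Pi_i'(x)\quad(x>0).
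\]
Like \cite{LLZ}, we start from the standard stationary equations (see \cite{DS}): the $\Pi_i$ are continuously differentiable on $(0,\infty)$ and
\begin{equation}\label{eq:ode}
r_i\pi_i(x)=\lambda\Pi_{i-1}(x)-(\lambda+\mu_i)\Pi_i(x)+\mu_{i+1}\Pi_{i+1}(x),\qquad i\ge0,
\end{equation}
where $\Pi_{-1}=0$, $\Pi_i(\infty)=\xi_i$, and $p_i=0$ for $i\ge c$.

For $\Re\alpha<0$ put
\[
\phi_i(\alpha)=\int_0^\infty e^{\alpha x}\pi_i(x)\,dx,\qquad
y_i(\alpha)=\frac{p_i+\phi_i(\alpha)}{\xi_i}=\mathsf E[e^{\alpha X}\mid Z=i].
\]
These functions are analytic, and $|y_i|\le1$. For a sequence $u=(u_i)_{i\ge0}$ let
\[
(L_\alpha u)_i=\lambda(u_{i+1}-u_i)-\mu_i(u_i-u_{i-1})+\alpha r_iu_i ,
\]
where the middle term is absent for $i=0$. Since $\int_0^\infty e^{\alpha x}\Pi_i(x)\,dx=-\xi_iy_i/\alpha$, the transform of \eqref{eq:ode} is
\begin{equation}\label{eq:rec}
(L_\alpha y)_i=\alpha r_ip_i/\xi_i,\qquad i\ge0 .
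\end{equation}

Let $h(\alpha)=(h_i(\alpha))_{i\ge0}$ be the solution of $L_\alpha h=0$ with $h_0=1$. Each $h_i$ is a real polynomial in $\alpha$, and every solution of $L_\alpha u=0$ is a multiple of $h(\alpha)$.

\begin{lemma}\label{lem:h}
For $0\le i<c$, the ratio $R_i=h_{i+1}/h_i$ is concave and at least $1$ on $[0,\infty)$, with
\[
R_i(0)=1,\qquad \lambda\xi_iR_i'(0)=\sum_{j\le i}\xi_j|r_j| .
\]
In particular, $h_0,\dots,h_c$ are positive on $[0,\infty)$.
\end{lemma}

\begin{proof}
The equation $L_\alpha h=0$ gives
\begin{equation}\label{eq:R}
\lambda R_0=\lambda+|r_0|\alpha,\qquad
\lambda R_i=\lambda+|r_i|\alpha+\mu_i\Big(1-\frac1{R_{i-1}}\Big)\quad(1\le i<c).
\end{equation}
The map $v\mapsto1-1/v$ is nonnegative, increasing and concave on $[1,\infty)$, with value $0$ and derivative $1$ at $v=1$. All assertions follow by induction, using $\mu_i\xi_i=\lambda\xi_{i-1}$ for the derivative.
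\end{proof}

\begin{lemma}[Fundamental equation]\label{lem:fund}
For $\Re\alpha<0$,
\begin{equation}\label{eq:fund}
h_cy_{c-1}-h_{c-1}y_c=N,\qquad\text{where}\quad
N(\alpha)=\frac{\alpha}{\lambda\xi_{c-1}}\sum_{i<c}|r_i|\,p_i\,h_i(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Let $W_i=\lambda\xi_i(h_{i+1}y_i-h_iy_{i+1})$ and $W_{-1}=0$. Then
\[
W_i-W_{i-1}=\xi_i\big[y_i(L_\alpha h)_i-h_i(L_\alpha y)_i\big]=-\alpha r_ip_ih_i .
\]
Sum over $0\le i<c$.
\end{proof}

\section{Kernel equation and zeros of the denominator}\label{sec:3}

For $i\ge c$, recurrence \eqref{eq:rec} is homogeneous with constant coefficients. Its characteristic equation is the kernel equation
\[
\lambda z^2-b(\alpha)z+c\mu=0,\qquad b(\alpha)=\lambda+c\mu-r\alpha .
\]
The discriminant is $\Delta=b^2-4c\lambda\mu=r^2(\alpha_1-\alpha)(\alpha_2-\alpha)$, where
\[
\alpha_1=\frac{(\sqrt{c\mu}-\sqrt\lambda)^2}{r},\qquad
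\alpha_2=\frac{(\sqrt{c\mu}+\sqrt\lambda)^2}{r}.
\]
On the cut plane $\Omega=\mathbb C\setminus[\alpha_1,\alpha_2]$, take the analytic branch of $\sqrt\Delta$ that is positive for $\alpha<\alpha_1$. The roots, which extend continuously to $\alpha_1$ and $\alpha_2$, are
\[
Z_0=\frac{b-\sqrt\Delta}{2\lambda},\qquad Z_1=\frac{b+\sqrt\Delta}{2\lambda},\qquad Z_0Z_1=\frac{c\mu}\lambda .
\]
If $|Z_0|^2=c\mu/\lambda$, then $Z_1=\overline{Z_0}$, so $b$ is real and $\Delta\le0$; this cannot happen in $\Omega$. As $\Omega$ is connected and $Z_0(0)=1$, we have
\begin{equation}\label{eq:mod}
|Z_0|<\sqrt{c\mu/\lambda}<|Z_1|\qquad\text{on }\Omega .
\end{equation}
Being bounded, $Z_0$ is also analytic at $\infty$. The denominator of the transforms will be
\[
D(\alpha)=h_c(\alpha)-Z_0(\alpha)h_{c-1}(\alpha).
\]

\begin{lemma}\label{lem:zeros}
All zeros of $D$ in $\Omega$ are real, and $D>0$ on $[\alpha_2,\infty)$. If $D(\alpha_1)<0$, then $D$ has exactly one zero in $(0,\alpha_1)$, and $D'<0$ at that zero. If $D(\alpha_1)\ge0$, then $D$ has no zero in $(0,\alpha_1)$.
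\end{lemma}

\begin{proof}
Suppose that $D(\alpha)=0$ with $\alpha\in\Omega\setminus\{0\}$. Then $h_i=h_{c-1}Z_0^{\,i-c+1}$ for $i\ge c-1$, so $\xi_i|h_i|^2$ decays geometrically by \eqref{eq:mod}. Multiplying $(L_\alpha h)_i=0$ by $\xi_i\overline{h_i}$ and summing by parts gives
\[
\alpha\sum_{i\ge0}\xi_ir_i|h_i|^2=\lambda\sum_{i\ge0}\xi_i|h_{i+1}-h_i|^2 .
\]
The right-hand side is positive because $h_1-h_0=|r_0|\alpha/\lambda\neq0$. Hence $\alpha$ is real.

On $[\alpha_2,\infty)$ we have $b<0$, so both roots are negative and $D>0$ by Lemma~\ref{lem:h}.

On $[0,\alpha_1]$ write $D=h_{c-1}g$ with $g=R_{c-1}-Z_0$. Since $(\sqrt\Delta)''=-4c\lambda\mu r^2\Delta^{-3/2}<0$ on $[0,\alpha_1)$, the root $Z_0$ is strictly convex, and so $g$ is strictly concave. Also $g(0)=0$, and $Z_0'(0)=r/(c\mu-\lambda)$ gives
\begin{equation}\label{eq:slope}
\lambda\xi_{c-1}g'(0)=\sum_{i<c}\xi_i|r_i|-\frac{r\lambda\xi_{c-1}}{c\mu-\lambda}=-\sum_{i\ge0}\xi_ir_i .
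\end{equation}
This is positive by \eqref{eq:hyp}. Thus $g(\alpha)/\alpha$ starts from a positive value and is strictly decreasing. It has one zero in $(0,\alpha_1)$ if $g(\alpha_1)<0$, and none otherwise. At such a zero, strict concavity gives $g'(\alpha)<g(\alpha)/\alpha=0$.
\end{proof}

Accordingly, we distinguish three cases and define the decay rate $\alpha^*>0$.

\medskip
Case (i): $D(\alpha_1)<0$, and $\alpha^*$ is the zero of $D$ in $(0,\alpha_1)$.

Case (ii): $D(\alpha_1)=0$, and $\alpha^*=\alpha_1$.

Case (iii): $D(\alpha_1)>0$, and $\alpha^*=\alpha_1$.

\section{Continuation and inversion of $\phi_i(\alpha)$}\label{sec:4}

\begin{lemma}\label{lem:cont}
Every $y_i$ extends analytically to the complement of $S=[\alpha_1,\alpha_2]\cup\{\alpha^*\}$ in the Riemann sphere. The extensions satisfy \eqref{eq:rec}, and
\begin{equation}\label{eq:y}
y_{c-1}=\frac ND,\qquad y_i=T_i+(U_i+V_iZ_0)\frac ND\quad(i\ge0)
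\end{equation}
for some polynomials $T_i,U_i,V_i$. Moreover, $N>0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Re\alpha<0$. The sequence $(y_i)_{i\ge c-1}$ is a linear combination of $Z_0^i$ and $Z_1^i$. It is bounded, so by \eqref{eq:mod} the second term is absent and $y_c=Z_0y_{c-1}$. Now \eqref{eq:fund} reads $Dy_{c-1}=N$. Solving \eqref{eq:rec} upwards and downwards from $y_{c-1}$ and $y_c$ gives \eqref{eq:y}.

Formula \eqref{eq:y} continues $y_i$ meromorphically to $\Omega\cup\{\infty\}$, and \eqref{eq:rec} persists by the identity theorem. Since $|y_i|\le1$ on the negative axis, there is no pole on that axis, at $0$ or at $\infty$. Any other pole is a zero of $D$, and Lemma~\ref{lem:zeros} leaves only $\alpha^*$ in Case (i).

Finally, $y_{c-1}>0$ on the negative axis, so $N$ is not identically zero and some $p_i$ is positive. Hence $N>0$ on $(0,\infty)$ by \eqref{eq:fund} and Lemma~\ref{lem:h}.
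\end{proof}

To describe $D$ near the cut, write
\begin{equation}\label{eq:D}
D=B+\frac{h_{c-1}\sqrt\Delta}{2\lambda},\qquad B=h_c-\frac{b\,h_{c-1}}{2\lambda}.
\end{equation}
Here $B$ is a real polynomial and $B(\alpha_1)=D(\alpha_1)$. For $\alpha_1<t<\alpha_2$ the boundary values are
\begin{equation}\label{eq:bdry}
D(t\pm\ii0)=B(t)\mp\ii\,h_{c-1}(t)s(t)\ne0,\qquad
s(t)=\frac r{2\lambda}\sqrt{(t-\alpha_1)(\alpha_2-t)} .
\end{equation}

\begin{theorem}\label{thm:rep}
Assume \eqref{eq:hyp}. For all $i\ge0$ and $x>0$,
\begin{equation}\label{eq:rep}
\frac{\pi_i(x)}{\xi_i}=m\,h_i(\alpha^*)e^{-\alpha^*x}+\int_{\alpha_1}^{\alpha_2}h_i(t)e^{-tx}w(t)\,dt,
\qquad w=\frac1\pi\,\frac{Ns}{B^2+h_{c-1}^2s^2},
\end{equation}
where $m=N(\alpha^*)/\big(h_{c-1}(\alpha^*)|D'(\alpha^*)|\big)$ in Case (i), and $m=0$ in Cases (ii) and (iii).
\end{theorem}

\begin{proof}
Let $\mathcal C$ be a clockwise contour around $S$ in the open right half-plane. The function $\phi_i=\xi_iy_i-p_i$ is analytic off $S$, and it vanishes at $\infty$, as we see by letting $\alpha\to-\infty$. For $\alpha<0$, Cauchy's formula and Fubini's theorem give
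\[
\phi_i(\alpha)=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{\phi_i(t)}{t-\alpha}\,dt
=\int_0^\infty e^{\alpha x}\Big(\frac1{2\pi\ii}\oint_{\mathcal C}e^{-tx}\phi_i(t)\,dt\Big)dx .
\]
The constant $p_i$ contributes nothing to the inner integral. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:contour}
\frac{\pi_i(x)}{\xi_i}=\frac1{2\pi\ii}\oint_{\mathcal C}e^{-tx}y_i(t)\,dt .
\end{equation}

Shrink $\mathcal C$ onto $S$. Near $\alpha_2$ the integrand is bounded, since $D(\alpha_2)>0$. Near $\alpha_1$ it is $O(|t-\alpha_1|^{-1/2})$, since either $D(\alpha_1)\neq0$ or the square root dominates in \eqref{eq:D}. So small circles about the endpoints contribute nothing in the limit, and \eqref{eq:contour} becomes
\[
-e^{-\alpha^*x}\operatorname*{Res}_{\alpha^*}y_i
+\frac1{2\pi\ii}\int_{\alpha_1}^{\alpha_2}e^{-tx}\big[y_i(t+\ii0)-y_i(t-\ii0)\big]\,dt .
\]
The integral converges absolutely. The residue term is present only in Case (i), where by \eqref{eq:y} the pole is at most simple.

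The right-hand side of \eqref{eq:rec} has neither a pole nor a jump. Hence the sequence of residues solves $L_{\alpha^*}u=0$, and the sequence of jumps at $t$ solves $L_tu=0$. They are therefore multiples of $h(\alpha^*)$ and $h(t)$. We read off the factors at $i=c-1$ from $y_{c-1}=N/D$ and \eqref{eq:bdry}, and obtain
\[
\operatorname*{Res}_{\alpha^*}y_i=-m\,h_i(\alpha^*),\qquad
y_i(t+\ii0)-y_i(t-\ii0)=2\pi\ii\,w(t)h_i(t). \qedhere
\]
\end{proof}

\section{Exact tail asymptotics for the joint and marginal distributions}\label{sec:5}

Put $\beta=r\sqrt{\alpha_2-\alpha_1}/(2\lambda)$, and define $\gamma$ and $K$ by
\begin{align*}
&\text{Case (i):}   &\gamma&=0,        &K&=\frac{N(\alpha^*)}{h_{c-1}(\alpha^*)\,|D'(\alpha^*)|};\\
&\text{Case (ii):}  &\gamma&=\tfrac12, &K&=\frac{N(\alpha_1)}{\sqrt\pi\,\beta\,h_{c-1}(\alpha_1)^2};\\
&\text{Case (iii):} &\gamma&=\tfrac32, &K&=\frac{\beta\,N(\alpha_1)}{2\sqrt\pi\,D(\alpha_1)^2}.
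\end{align*}
By Lemma~\ref{lem:cont}, $K>0$. Like the constants in \cite{LLZ}, it involves the boundary probabilities $p_0,\dots,p_{c-1}$.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:hyp}. For each fixed $i\ge0$ we have $h_i(\alpha^*)>0$ and, as $x\to\infty$,
\[
\pi_i(x)\sim K\xi_ih_i(\alpha^*)\,x^{-\gamma}e^{-\alpha^*x},\qquad
\Pi_i(x)-\xi_i\sim-\frac{K\xi_ih_i(\alpha^*)}{\alpha^*}\,x^{-\gamma}e^{-\alpha^*x}.
\]
For $i\ge c-1$ the coefficient is
\begin{equation}\label{eq:phase}
K\xi_ih_i(\alpha^*)=C\,\big[1+\kappa(i-c+1)\big]\Big(\frac1{Z_1(\alpha^*)}\Big)^{i-c+1},
\end{equation}
where $C=K\xi_{c-1}h_{c-1}(\alpha^*)$ and $\kappa=D(\alpha^*)/\big(Z_0(\alpha^*)h_{c-1}(\alpha^*)\big)$. Here $\kappa=0$ in Cases (i) and (ii), and $\kappa>0$ in Case (iii).
\end{theorem}

\begin{proof}
At $\alpha^*$ both roots are positive, so $\kappa$ has the sign of $D(\alpha^*)$. At this point we also have
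\[
h_{c-1+n}=h_{c-1}(1+\kappa n)Z_0^n,\qquad n\ge0 .
\]
Indeed, the two sides agree for $n=0,1$, and they satisfy the same recurrence because either $\kappa=0$ or $Z_0$ is a double root. With Lemma~\ref{lem:h} this shows that every $h_i(\alpha^*)$ is positive. Since $\xi_{c-1+n}Z_0^n=\xi_{c-1}Z_1^{-n}$, it also gives \eqref{eq:phase}.

In Case (i), the integral in \eqref{eq:rep} is $O(e^{-\alpha_1x})$, so the first term dominates.

In the other two cases $m=0$. As $u\downarrow0$ we have $s(\alpha_1+u)\sim\beta\sqrt u$ and $B(\alpha_1+u)=D(\alpha_1)+O(u)$. Hence, in both cases,
\[
f(u):=u^{1-\gamma}\,h_i(\alpha_1+u)\,w(\alpha_1+u)\longrightarrow\frac{Kh_i(\alpha_1)}{\Gamma(\gamma)} .
\]
The function $f$ is bounded on $(0,\alpha_2-\alpha_1)$, because $w$ is continuous on $(\alpha_1,\alpha_2]$. Substituting $t=\alpha_1+v/x$ in \eqref{eq:rep} and using dominated convergence, we get
\[
x^\gamma e^{\alpha_1x}\,\frac{\pi_i(x)}{\xi_i}
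=\int_0^{(\alpha_2-\alpha_1)x}f(v/x)\,v^{\gamma-1}e^{-v}\,dv\longrightarrow Kh_i(\alpha_1).
\]

In all cases, the statement for $\Pi_i$ follows by integrating the one for $\pi_i$ over $(x,\infty)$.
\end{proof}

\begin{theorem}\label{thm:marg}
Assume \eqref{eq:hyp}. The marginal distribution $\Pi(x)=\mathsf P\{X\le x\}$ has a continuous density $\pi(x)$ on $(0,\infty)$ and, as $x\to\infty$,
\[
\pi(x)\sim\tilde C\,x^{-\gamma}e^{-\alpha^*x},\qquad
\Pi(x)-1\sim-\frac{\tilde C}{\alpha^*}\,x^{-\gamma}e^{-\alpha^*x},
\]
where $\tilde C=K\sum_{i<c}(1+|r_i|/r)\,\xi_ih_i(\alpha^*)>0$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:ode} gives $\sum_{i\le n}r_i\pi_i=\mu_{n+1}\Pi_{n+1}-\lambda\Pi_n$, which tends to $0$ as $n\to\infty$ because $\Pi_n\le\xi_n$. Therefore
\[
\sum_{i\ge0}\pi_i(x)=\sum_{i<c}\Big(1+\frac{|r_i|}r\Big)\pi_i(x).
\]
By monotone convergence, the left-hand side is a density of $X$ on $(0,\infty)$. Apply Theorem~\ref{thm:joint} to the finite sum on the right.
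\end{proof}

\begin{remark}\label{rem:all}
All three cases occur for every $c\ge1$. Fix $\lambda,\mu,r_0,\dots,r_{c-1}$, and let $(0,\bar r)$ be the interval of values of $r$ for which \eqref{eq:hyp} holds. The sign of $D(\alpha_1)$ is that of $g(\alpha_1)=R_{c-1}(\alpha_1)-\sqrt{c\mu/\lambda}$. By \eqref{eq:R}, $R_{c-1}$ does not depend on $r$ and increases strictly to infinity, while $\alpha_1$ is proportional to $1/r$. So $g(\alpha_1)$ is continuous and strictly decreasing in $r$, and it is positive for small $r$. At $r=\bar r$, \eqref{eq:slope} gives $g'(0)=0$, and strict concavity gives $g(\alpha_1)<0$. Thus Case (ii) holds at exactly one $r\in(0,\bar r)$, with Case (iii) below it and Case (i) above it.
\end{remark}

\section{Special cases}\label{sec:6}

In this section $r_i=i-c$ for $i<c$. We write $z=\sqrt{c\mu/\lambda}$, so that $\alpha_1=\lambda(z-1)^2/r$.

\subsection{The $M/M/1$ background}

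Here $h_1=1+\alpha/\lambda$, stability means $1+r<z^2$, and
\[
D(\alpha_1)=\frac{(z-1)(z-1-r)}r .
\]
Cases (i), (ii) and (iii) therefore correspond to $z<1+r$, $z=1+r$ and $z>1+r$. In the first two, $Z_0(\alpha^*)=1+\alpha^*/\lambda$, and the kernel equation yields
\[
\alpha^*=\frac\mu{1+r}-\lambda,\qquad Z_1(\alpha^*)=1+r .
\]

\subsection{The $M/M/2$ background}

By \eqref{eq:R}, $\lambda R_1=\lambda+\alpha+2\mu\alpha/(\lambda+2\alpha)$. Hence $D(\alpha_1)$ has the sign of
\[
1+\frac{2\mu}{\lambda+2\alpha_1}-\frac r{z-1}.
\]
For example, let $\lambda=1$ and $\mu=2$. The buffer is stable for $r<15$, and the sign is that of $2+3r-r^2$. Case (ii) holds at $r=(3+\sqrt{17})/2$, Case (iii) for smaller $r$, and Case (i) for larger $r<15$.

\section{Concluding remarks}\label{sec:7}

The type of the tail is decided by whether the concave function $h_c/h_{c-1}$ meets the convex function $Z_0$ again in $(0,\alpha_1]$. Both equal $1$ at the origin, and stability says exactly that the first has the larger slope there. The dependence on the background state is given in all three cases by the single sequence $\xi_ih_i(\alpha^*)$. The asymptotics are for fixed $i$ and fixed parameters; we have not studied uniformity in $i$ or the transition near Case (ii), for which the exact formula \eqref{eq:rep} would be a natural starting point.

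\appendix

\section{Comparison with the statements of Li, Liu and Zhao}\label{app}

This appendix translates our results into the notation of \cite{LLZ}. Nothing above depends on it. As in that paper, let $r_{c-1}=-1$.

\paragraph{The three cases.}
The continued fraction of \cite[Theorem 2.1]{LLZ}, when derived from \eqref{eq:ode}, is
\[
A_i=\frac{(i+1)\mu}{|r_i|\alpha+\lambda+i\mu-\lambda A_{i-1}}\quad(0\le i\le c-2),\qquad A_{-1}=0 .
\]
It is printed there without the factor $|r_i|=c-i$, which amounts to taking $r_i=-1$ for all $i<c$. Hypothesis \eqref{eq:hyp} covers both choices of rates. By \eqref{eq:R}, $A_i=\mu_{i+1}/(\lambda R_i)$, so the denominator used in \cite{LLZ} satisfies
\[
\hat H_1(\alpha,z)=z^{c-1}\big[(b-\lambda R_{c-1})z-c\mu\big],\qquad
\hat H_1(\alpha,Z_0)=-\frac{\lambda Z_0^c}{h_{c-1}}\,D .
\]
Thus $\hat H_1(\alpha,Z_0(\alpha))$ and $D$ have the same zeros in $(0,\alpha_1]$, and our three cases and decay rate are those of \cite[Lemma 4.6]{LLZ}.

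\paragraph{Assumption 4.1.}
Part (i) of the assumption asks that there be at most one such zero, which Lemma~\ref{lem:zeros} proves. Part (iii) introduces its multiplicity $k$, used in Case (i); the same lemma gives $k=1$ there. Part (ii) asks that the numerator in \cite[(11)]{LLZ} not vanish at the zero. By \eqref{eq:y}, this numerator is
\[
-\hat H_1(\alpha,Z_0)\,\phi_{c-1}=\frac{\lambda Z_0^c}{h_{c-1}}\,\big(\xi_{c-1}N-p_{c-1}D\big),
\]
which is positive at any zero of $D$ in $(0,\alpha_1]$. So the assumption is redundant for every $c$.

\paragraph{Dependence on the background state.}
In \cite[Theorem 5.1]{LLZ}, the factor that multiplies $C$ in \eqref{eq:phase} is given as $(1/Z_0(\alpha^*))^{i-c}$ in all three cases. The exponent must be shifted by one, the other root is needed in Case (i), and a linear factor is needed in Case (iii). The need for a correction can be checked directly. For $c=1$, equation \eqref{eq:ode} at $i=0$ reads $\mu(\xi_1-\Pi_1)=\lambda(\xi_0-\Pi_0)+\pi_0$. Both versions of the theorem have $\pi_0\sim\alpha^*(\xi_0-\Pi_0)$, which forces
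\[
\frac{\xi_1-\Pi_1(x)}{\xi_0-\Pi_0(x)}\longrightarrow\frac{\lambda+\alpha^*}\mu .
\]
The parameters $(\lambda,\mu,r)=(1,3,1)$ give Case (i), with $\alpha^*=1/2$, $Z_0=3/2$ and $Z_1=2$; the limit is $1/2=1/Z_1$. The parameters $(1,9,1)$ give Case (iii), with $\alpha^*=4$, $Z_0=Z_1=3$ and $\kappa=2/3$; the limit is $5/9=(1+\kappa)/Z_1$. In neither example is it $1/Z_0$.

\paragraph{The constants.}
Our $C$ is the coefficient in the asymptotics of $\pi_{c-1}$, called $C_1$, $C_2$ or $C_3$ in \cite[Lemma 5.1]{LLZ}. In terms of the numbers $c_1,c_2,c_3$ computed in the proof of their Theorem 4.1, it equals
\[
c_1,\qquad \frac{c_2}{r\sqrt\pi},\qquad \frac{r\,c_3}{2\sqrt\pi}
\]
in the three cases. The printed values are $c_1$ (for $k=1$), $c_2/\sqrt\pi$ and $-c_3/(2\sqrt\pi)$. The differences are the factor $r$ in $\sqrt\Delta$ and one sign. The ratio $\tilde C/C$ agrees with the factor in \cite[Theorem 5.2]{LLZ}:
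\[
\frac{\tilde C}C=\frac{\hat H_1(\alpha^*,1)}{-r\alpha^*}+\sum_{j=0}^{c-2}A_j(\alpha^*)\cdots A_{c-2}(\alpha^*).
\]
This follows from $A_j\cdots A_{c-2}=\xi_jh_j/(\xi_{c-1}h_{c-1})$ and from the identity $\lambda\xi_{c-1}(h_c-h_{c-1})=\alpha\sum_{i<c}\xi_i|r_i|h_i$, which is the sum of $\xi_i(L_\alpha h)_i=0$ over $i<c$.

\paragraph{Two further statements.}
Section 6.1 of \cite{LLZ} excludes Case (iii) for $c=1$. That case does occur: when $\sqrt{\mu/\lambda}>1+r$, the number $\mu/(1+r)-\lambda$ found there is a zero of $\hat H_1(\alpha,Z_1(\alpha))$ and not of $\hat H_1(\alpha,Z_0(\alpha))$. Finally, the geometric asymptotics for $\Pi_i(0)$ in \cite[Lemma 5.2]{LLZ} have no counterpart here, since $\Pi_i(0)=0$ for all $i\ge c$.

\end{document}
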